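\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\hypersetup{urlcolor=blue, linkcolor=blue, citecolor=red}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mm}{\mathfrak{M}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\eo}{\varepsilon_{\circ}}
\newcommand{\es}{\varepsilon_{*}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Exponential Convergence to Global Minimizers]{Exponential Convergence to Global Minimizers by Optimal Stabilization: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

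\begin{abstract}
Huang, Kalise and Kouhkouh (arXiv:2511.11122) showed that quasi-optimal trajectories of a discounted control problem approach the global minimizers of a non-convex function at an exponential rate. We give a short, self-contained proof. One scalar differential inequality shows that the trajectory reaches a neighborhood of the minimizers, stays there, and converges exponentially up to the optimality error. No occupation measures, viscosity solutions or generalized gradients are needed. The constants are at least as good as the original ones, the entry time is explicit, and the set of minimizers may be unbounded. The original proof requires the additive optimality error to be small, although the original statement omits this. We give an explicit threshold, show that one is necessary, and prove a bound of the correct order above it.
\end{abstract}

\subjclass[2020]{37N35, 90C26, 93D30}
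\keywords{Global optimization, discounted optimal control, quasi-optimal trajectories, rate of convergence, Turnpike property}

\maketitle

\section{Introduction}

Let $f:\R^n\to\R$ be continuous and bounded, with no convexity or smoothness assumed, and consider the problem
\begin{equation*}
    \min_{z\in\R^n} f(z).
\end{equation*}
We write $\underline f$ for the minimal value and $\Mm$ for the set of global minimizers, and we set
\begin{equation*}
    \tilde f:=f-\underline f,\qquad d(z):=\operatorname{dist}(z,\Mm).
\end{equation*}

\subsection*{The control-theoretic approach}
To reach $\Mm$ from a given point $x$, Huang, Kalise and Kouhkouh \cite{HKKdyn,HKK} follow a curve which solves, exactly or approximately,
\begin{equation}\label{ocp intro}
    u_\lambda(x):=\inf_{\alpha(\cdot)}\int_0^\infty\Big(\frac12|\alpha(s)|^2+f(y(s))\Big)e^{-\lambda s}\,\dd s,
    \qquad \dot y=\alpha,\quad y(0)=x.
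\end{equation}
When the discount factor $\lambda>0$ is small, traveling to $\Mm$ is cheaper than resting at a non-global minimizer.

\subsection*{Main result: exponential convergence from one differential inequality}
The main theorem of \cite{HKK} is Theorem~4.7 therein. It supposes that $\Mm$ is compact, that $\tilde f$ is bounded away from zero away from $\Mm$, and that $\frac{\cc_1}{2}d^2\le\tilde f\le\frac{\cc_2}{2}d^2$ on $\{d\le\rr\}$. The trajectory is optimal up to a relative error $\eta(\cdot)$ and an additive error $\eo$, in the sense of Assumption \ref{C} below. Put
\begin{equation}\label{constants}
    C_i:=\frac{-\lambda+\sqrt{\lambda^2+4\cc_i}}{4}\quad(i=1,2),\qquad K:=\frac{\cc_1}{2C_2},
\end{equation}
and suppose $\delta:=(1-\|\eta\|_\infty)K-\lambda>0$. The assertion is that, given $x$, for small $\lambda$ there is $\tau>0$ such that, for $t\ge\tau$,
\begin{equation}\label{HKK estimate}
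\begin{aligned}
    d(y(t))^2&\le \mathfrak a\,e^{-\delta(t-\tau)}\,d(y(\tau))^2+\mathcal O(\eo),\\
    \tilde f(y(t))&\le \frac{\cc_2\mathfrak a}{\cc_1}\,e^{-\delta(t-\tau)}\,\tilde f(y(\tau))+\frac{\cc_2}{2}\,\mathcal O(\eo),
\end{aligned}
\end{equation}
where
\begin{equation*}
    \mathfrak a=\frac{(1+\|\eta\|_\infty)C_2}{C_1},\qquad
    \mathcal O(\eo)=\frac{\eo}{C_1}\Big(1+\delta^{-1}+(2+\|\eta\|_\infty)e^{-\delta(t-\tau)}\Big).
\end{equation*}

Here $\eo$ has to be small. The statement in \cite{HKK} says only $\eo\ge0$, but its proof invokes \cite[Theorem~4.1]{HKK}, which assumes a small error, and \eqref{HKK estimate} is false for large $\eo$ (see \S\ref{sec: example}). We prove \eqref{HKK estimate} for
\begin{equation}\label{threshold}
    0\le\eo<\es:=\tfrac12\sqrt{\cc_1}\;\rr^2 .
\end{equation}
For arbitrary $\eo$ we prove it at all times $t\ge\tau$ with $d(y(t))\le\rr$, which is the region in which the original argument operates.

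\subsection*{Contributions}
The proof in \cite{HKK} begins by confining the trajectory to $\{d\le\rr\}$. For this it imports the main theorem of the companion paper \cite{HKKdyn}, which rests on a gradient bound for the Hamilton--Jacobi--Bellman (HJB) equation, on occupation measures, and on a separate stability analysis. It then solves an auxiliary control problem with Clarke's generalized gradients, compares $u_\lambda$ with the solution, and applies Gr\"onwall's inequality. We simplify this as follows.

\begin{itemize}
    \item \textbf{No preliminary confinement theorem:} We truncate the local estimates so that they hold on all of $\R^n$. The cost-to-go minus $\eo$, denoted by $W$, then satisfies from time zero
    \begin{equation*}
        \dot W\le\lambda(W+\eo)-\kappa\min\{W,b\}
    \end{equation*}
    with constants $\kappa,b>0$. Thus $W$ falls linearly to the level $b$ and exponentially afterwards. Confinement is a consequence.
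    \item \textbf{Calculus in one variable:} We differentiate only functions of time. The HJB equation, the regularity of $u_\lambda$, the optimal feedback and the auxiliary problem play no role, and no result of \cite{HKKdyn,HKK} is assumed.
    \item \textbf{A stronger statement:} The factor $1-\|\eta\|_\infty$ in the rate becomes $(1+\|\eta\|_\infty)^{-1}$, so any bounded relative error is allowed. The time $\tau$ is explicit and independent of $\lambda$, and $\Mm$ need not be compact.
\end{itemize}

\subsection*{Related Work}
Bardi and Kouhkouh \cite{BK} connected \eqref{ocp intro} with global optimization through the limit $\lambda\to0$. A linear bound like the one in Lemma~\ref{lem: upper} appears there. Practical convergence for fixed $\lambda$ is the subject of \cite{HKKdyn}, and the rates are due to \cite{HKK}. We know of no other proof of these rates. We keep three computations from \cite{HKK}: the exponential test path and the completion of a square from its Appendix~C, and the differentiation of the cost-to-go from its Theorem~3.6.

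Deducing exponential decay from a bound of the discounted value function by the running cost is the method of Gaitsgory, Gr\"une and Thatcher \cite{GGT}. In model predictive control, Boccia, Gr\"une and Worthmann \cite{BGW} showed that a local bound of this kind gives stability on whole sublevel sets of the value function. Our truncation is a continuous-time, discounted form of their idea. For discounted problems in discrete time, see \cite{PBND} for semiglobal stability with the discount as parameter, and \cite{GK} for local arguments with invariant sublevel sets. What we add is that this idea, together with a truncated lower bound on the cost, replaces the whole confinement theory without any loss in the constants.

\subsection*{Organization}
\textbf{Section \ref{sec: setting}} fixes the setting. The complete proof consists of the two lemmas of \textbf{Section \ref{sec: bounds}} and the argument of \textbf{Section \ref{sec: conv}}, where the Turnpike property is also derived. \textbf{Section \ref{sec: large}} treats large additive errors, and \textbf{Section \ref{sec: conclusions}} concludes.

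\section{The optimal stabilization problem}\label{sec: setting}

A control $\alpha:[0,\infty)\to\R^n$ is \emph{admissible} if it is measurable and $|\alpha|\le M$. The constant $M$ is fixed and large in \cite{HKK}; here any $M>0$ will do. Along the trajectory $y(t)=x+\int_0^t\alpha(s)\,\dd s$, the \emph{cost-to-go} is
\begin{equation*}
    J(t):=\int_t^\infty\Big(\frac12|\alpha(s)|^2+\tilde f(y(s))\Big)e^{-\lambda(s-t)}\,\dd s\;\ge0 .
\end{equation*}
The shifted value function $\tilde u_\lambda(x)=u_\lambda(x)-\underline f/\lambda$ is the infimum of $J(0)$ over admissible controls. The running cost being bounded, $J$ is locally Lipschitz, and
\begin{equation}\label{J dot}
    \dot J=\lambda J-\tfrac12|\alpha|^2-\tilde f(y)\le\lambda J-\tilde f(y)\qquad\text{a.e.}
\end{equation}

The following assumptions on $f$ are in force throughout. Their labels are those of \cite{HKK}.

\begin{enumerate}[label=\textbf{(A\arabic*)}]
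    \item\label{A1} $f$ is continuous and bounded.
    \item\label{A2} The set $\Mm$ of global minimizers is non-empty.
    \item\label{A3} $\inf\{\tilde f(z):d(z)>a\}>0$ for each $a>0$, where $\inf\emptyset=+\infty$.
\end{enumerate}
\begin{enumerate}[label=\textbf{(D)}]
    \item\label{D} For some $\rr>0$ and $0<\cc_1\le\cc_2$,
    \begin{equation*}
        \frac{\cc_1}{2}\,d(z)^2\le\tilde f(z)\le\frac{\cc_2}{2}\,d(z)^2\qquad\text{whenever } d(z)\le\rr .
    \end{equation*}
\end{enumerate}
Quasi-optimality of an admissible trajectory is also understood as in \cite{HKK}.
\begin{enumerate}[label=\textbf{(C)}]
    \item\label{C} For a constant $\eo\ge0$ and a non-negative $\eta\in L^\infty(0,\infty)$,
    \begin{equation*}
        J(t)\le(1+\eta(t))\,\tilde u_\lambda(y(t))+\eo\qquad\text{for a.a. } t\ge0 .
    \end{equation*}
\end{enumerate}

About the constants in \eqref{constants} we shall use that
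\begin{equation}\label{riccati}
    2C_i^2+\lambda C_i=\frac{\cc_i}{2},\qquad 0<C_i<\frac{\sqrt{\cc_i}}{2},\qquad \lim_{\lambda\to0}C_i=\frac{\sqrt{\cc_i}}{2}.
\end{equation}

\section{Two bounds on the cost}\label{sec: bounds}

By \ref{A3}, every sufficiently small $\rho>0$ satisfies
\begin{equation}\label{rho}
    \rho\le\rr,\qquad \sqrt{\cc_2}\,\rho\le M,\qquad \gamma:=\frac{\cc_1}{2}\rho^2\le\inf\{\tilde f(z):d(z)>\rr\}.
\end{equation}
Fix such a $\rho$. Together with \ref{D}, this gives
\begin{equation}\label{global growth}
    \tilde f(z)\ge\frac{\cc_1}{2}\min\{d(z),\rho\}^2\qquad\text{for all } z\in\R^n .
\end{equation}

The value function is bounded from above by testing two paths along a segment.

\begin{lemma}\label{lem: upper}
Let $L:=M/2+(\sup\tilde f)/M$. Then $\tilde u_\lambda(z)\le L\,d(z)$ for all $z\in\R^n$, and $\tilde u_\lambda(z)\le C_2\,d(z)^2$ if $d(z)\le\rho$.
\end{lemma}

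\begin{proof}
Let $z^*$ be a point of the closed set $\Mm$ nearest to $z$. Moving straight to $z^*$ at speed $M$ takes time $d(z)/M$, and resting there is free. The total cost is at most $L\,d(z)$.

If $d(z)\le\rho$, take $y(s)=z^*+e^{-2C_2s}(z-z^*)$. Its speed is at most $2C_2\rho\le M$, and $d(y(s))\le e^{-2C_2s}d(z)\le\rr$. Hence \ref{D} and \eqref{riccati} give
\begin{equation*}
    \tilde u_\lambda(z)\le\Big(2C_2^2+\frac{\cc_2}{2}\Big)d(z)^2\int_0^\infty e^{-(4C_2+\lambda)s}\,\dd s=C_2\,d(z)^2.\qedhere
\end{equation*}
\end{proof}

In the other direction, the cost-to-go controls the truncated distance, wherever the trajectory goes later.

\begin{lemma}\label{lem: lower}
If $\lambda C_1\rr^2\le\gamma$, then every admissible trajectory satisfies
\begin{equation*}
    C_1\min\{d(y(t)),\rr\}^2\le J(t)\qquad\text{for all } t\ge0 .
\end{equation*}
\end{lemma}

\begin{proof}
Since $d$ is $1$-Lipschitz, $\phi(s):=\min\{d(y(s)),\rr\}$ is Lipschitz with $|\dot\phi|\le|\alpha|$ a.e. We claim that
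\begin{equation}\label{calibration}
    \lambda C_1\phi^2-2C_1\phi\dot\phi\le\tfrac12|\alpha|^2+\tilde f(y)\qquad\text{a.e.}
\end{equation}
Where $d(y)\le\rr$, Young's inequality bounds the left side by
\begin{equation*}
    \tfrac12|\alpha|^2+(2C_1^2+\lambda C_1)\phi^2=\tfrac12|\alpha|^2+\tfrac{\cc_1}{2}\,d(y)^2,
\end{equation*}
and \ref{D} applies. On the open set of times where $d(y)>\rr$, we have $\dot\phi=0$, so the left side is $\lambda C_1\rr^2\le\gamma\le\tilde f(y)$. This proves the claim.

After multiplication by $e^{-\lambda(s-t)}$, the left side of \eqref{calibration} is $-\frac{\dd}{\dd s}\big(C_1\phi(s)^2e^{-\lambda(s-t)}\big)$. As $\phi$ is bounded, integration over $[t,\infty)$ gives the result.
\end{proof}

\section{Global convergence with exponential rates}\label{sec: conv}

\subsection{Convergence of quasi-optimal trajectories}

We now come to the main result.

\begin{theorem}\label{thm: main}
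Let \ref{A1}, \ref{A2}, \ref{A3} and \ref{D} hold, and fix $x\in\R^n$, $\bar\eta\ge0$ and $\eo\ge0$. There exist $\lambda_\circ\in(0,1]$ and $\tau>0$ such that the following holds for every $\lambda\in(0,\lambda_\circ]$ and every trajectory from $x$ satisfying \ref{C} with $\|\eta\|_\infty\le\bar\eta$.
\begin{enumerate}[label=(\roman*)]
    \item\label{small} If $\eo<\es=\frac12\sqrt{\cc_1}\,\rr^2$, then for all $t\ge s\ge\tau$ we have $d(y(t))<\rr$ and
    \begin{align}
        d(y(t))^2&\le\mathfrak a\,e^{-\delta_*(t-s)}\,d(y(s))^2+E,\label{dist estimate}\\
        \tilde f(y(t))&\le\frac{\cc_2\mathfrak a}{\cc_1}\,e^{-\delta_*(t-s)}\,\tilde f(y(s))+\frac{\cc_2}{2}\,E,\label{obj estimate}
    \end{align}
    where
    \begin{equation*}
        \mathfrak a=\frac{(1+\bar\eta)C_2}{C_1},\qquad
        \delta_*=\frac{K}{1+\bar\eta}-\lambda>0,\qquad
        E=\frac{\eo}{C_1}\Big(1+\frac{\lambda}{\delta_*}\Big).
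    \end{equation*}
    \item\label{any} For arbitrary $\eo$, both estimates hold for all $t\ge s\ge\tau$ such that $d(y(t))\le\rr$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first fix the constants. Let $N:=1+\bar\eta$, let $\rho$ satisfy \eqref{rho}, and put
\begin{equation*}
    \bar b:=\tfrac12N\sqrt{\cc_2}\,\rho^2,\qquad B:=NL\,d(x)+\bar b,\qquad \tau:=2B/\gamma .
\end{equation*}
In case \ref{small}, take $\rho$ so small that also $\eo+\bar b<\es$. None of these numbers depends on $\lambda$. Since $C_1\rr^2\to\es$ as $\lambda\to0$, there is $\lambda_\circ\in(0,1]$ such that, for $\lambda\le\lambda_\circ$,
\begin{equation}\label{lambda}
    \lambda(B+\eo)\le\gamma/2,\qquad \lambda C_1\rr^2\le\gamma,\qquad\text{and, in case \ref{small},}\quad \eo+\bar b<C_1\rr^2 .
\end{equation}
Set $\kappa:=K/N$ and $b:=NC_2\rho^2$. Then $b<\bar b\le B$ and $\kappa b=\gamma>\lambda b$, so $\delta_*=\kappa-\lambda>0$.

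\smallskip
\textit{Step 1. (The differential inequality.)}
Let $W:=J-\eo$. By \ref{C} and Lemma~\ref{lem: upper},
\begin{equation}\label{W upper}
    W\le NL\,d(y),\qquad \min\{W,b\}\le NC_2\min\{d(y),\rho\}^2 .
\end{equation}
(When $d(y)>\rho$, the right side of the second inequality is $b$.) These inequalities hold a.e., hence at all times by continuity. The first gives $W(0)<B$. The second, with \eqref{global growth} and $\kappa NC_2=\cc_1/2$, gives $\kappa\min\{W,b\}\le\tilde f(y)$. Therefore \eqref{J dot} yields
\begin{equation}\label{key}
    \dot W\le\lambda(W+\eo)-\kappa\min\{W,b\}\qquad\text{a.e. on }[0,\infty).
\end{equation}

\smallskip
\textit{Step 2. (Linear decay down to the level $b$.)}
By \eqref{key} and \eqref{lambda}, $\dot W\le-\gamma/2$ at almost every time at which $b\le W\le B$. So $W$ cannot cross any subinterval of $[b,B]$ upwards. In particular $W<B$ at all times, and once $W\le b$ this remains true. If $W>b$ held throughout $[0,\tau]$, we would get $W(\tau)<B-\gamma\tau/2=0$, which is absurd. Hence
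\begin{equation}\label{trapped}
    W(t)\le b\qquad\text{for all } t\ge\tau .
\end{equation}

\smallskip
\textit{Step 3. (Exponential decay below the level $b$.)}
On $[\tau,\infty)$, inequality \eqref{key} now reads $\dot W\le-\delta_*W+\lambda\eo$. Thus, for $t\ge s\ge\tau$,
\begin{equation}\label{gronwall}
    W(t)\le e^{-\delta_*(t-s)}\,W(s)+\lambda\eo/\delta_* .
\end{equation}
Bound $J(t)=W(t)+\eo$ from below by Lemma~\ref{lem: lower}, and $W(s)=\min\{W(s),b\}$ from above by \eqref{W upper}. After division by $C_1$ we obtain
\begin{equation*}
    \min\{d(y(t)),\rr\}^2\le\mathfrak a\,e^{-\delta_*(t-s)}\min\{d(y(s)),\rho\}^2+E .
\end{equation*}
If $d(y(t))\le\rr$, this gives \eqref{dist estimate}. It also gives \eqref{obj estimate}, by \ref{D} at $y(t)$ and \eqref{global growth} at $y(s)$. This proves \ref{any}.

In case \ref{small}, \eqref{trapped} and \eqref{lambda} show that $J(t)\le\eo+b<C_1\rr^2$ for all $t\ge\tau$. Lemma~\ref{lem: lower} then forces $d(y(t))<\rr$, which proves \ref{small}.
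\end{proof}

\begin{remark}[The original constants]
Take $\bar\eta=\|\eta\|_\infty$ and $s=\tau$, and suppose $\delta>0$ as in \cite{HKK}. The prefactor $\mathfrak a$ is the one in \eqref{HKK estimate}. From $(1+\bar\eta)^{-1}\ge1-\bar\eta$ and $\lambda\le1$ we get
\begin{equation*}
    \delta_*\ge\delta,\qquad E\le\frac{\eo}{C_1}\big(1+\delta^{-1}\big)\le\mathcal O(\eo).
\end{equation*}
Hence \eqref{dist estimate} and \eqref{obj estimate} imply \eqref{HKK estimate}.
\end{remark}

\subsection{Optimal trajectories and the Turnpike property}

For optimal trajectories, the value function and the velocity decay as well. The next statement contains \cite[Corollary~4.8 and Theorem~4.10]{HKK}. In place of the HJB equation, we use the classical variation of the time parameter.

\begin{corollary}\label{cor: optimal}
Let $\lambda_\circ$ and $\tau$ be as in the proof of Theorem~\ref{thm: main} with $\bar\eta=\eo=0$. Let $\lambda\le\lambda_\circ$ and $\delta=K-\lambda$. Then every optimal pair $(\alpha,y)$ from $x$ satisfies \eqref{dist estimate} and \eqref{obj estimate} with $\mathfrak a=C_2/C_1$, $\delta_*=\delta$ and $E=0$. Moreover,
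\begin{align*}
    \tilde u_\lambda(y(t))&\le e^{-\delta(t-\tau)}\,\tilde u_\lambda(y(\tau))&&\text{for all } t\ge\tau,\\
    |\alpha(t)|^2&\le\cc_2\,\mathfrak a\,e^{-\delta(t-\tau)}\,d(y(\tau))^2&&\text{for a.a. } t\ge\tau .
\end{align*}
\end{corollary}

\begin{proof}
Every tail of an optimal control is optimal, since a cheaper tail would lower the total cost. So $J=\tilde u_\lambda(y)$, Theorem~\ref{thm: main}\ref{small} applies, and the estimate for $\tilde u_\lambda$ is \eqref{gronwall}.

For the velocity, fix $0\le t_1<t_2$ and $\theta\in(0,1)$. Run through the same curve, but with the speed multiplied by $\theta$ on the arc $y|_{[t_1,t_2]}$. The new control is admissible. In the original time variable, the running cost on that arc becomes $\frac\theta2|\alpha|^2+\frac1\theta\tilde f(y)$. No point is reached earlier than before, so no discount weight increases. As the running cost is non-negative, optimality implies
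\begin{equation*}
    0\le(1-\theta)\int_{t_1}^{t_2}\Big(\frac1\theta\,\tilde f(y(s))-\frac12|\alpha(s)|^2\Big)e^{-\lambda s}\,\dd s .
\end{equation*}
Divide by $1-\theta$ and let $\theta\to1$. Since the interval is arbitrary, $|\alpha|^2\le2\tilde f(y)$ a.e. On $[\tau,\infty)$ we have $2\tilde f(y)\le\cc_2\,d(y)^2$ by \ref{D}, and \eqref{dist estimate} finishes the proof.
\end{proof}

\section{Large approximation errors}\label{sec: large}

This section explains the restriction \eqref{threshold}. It is not used in the proofs above.

\subsection{An example}\label{sec: example}

Let $n=1$, $x=0$, $M\ge1$, $\eta\equiv0$ and
\begin{equation*}
    f(z)=\tfrac12\min\{z^2,1\}.
\end{equation*}
All assumptions on $f$ hold with $\Mm=\{0\}$ and $\rr=\cc_1=\cc_2=1$, and \eqref{riccati} gives $\delta=K-\lambda=2C_1>0$. At speeds up to $1$, the running cost is at most $1$. Fix $\eo>108$. For each $\lambda>0$ we exhibit a trajectory with $J\le\eo$, hence satisfying \ref{C}, for which \eqref{HKK estimate} fails whatever $\tau$ is.

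If $\lambda>1$, take $y(t)=t$. Then $J\le1/\lambda<\eo$, while $d(y(t))\to\infty$.

If $\lambda\le1$, let $y$ go from $0$ to $\eo/3$ and back at unit speed, rest at $0$, and repeat with a period $P\ge2\eo/3$ so long that $e^{-\lambda P}\le1/3$. Each time interval of length $P$ has undiscounted cost at most $2\eo/3$, so
\begin{equation*}
    J\le\frac{2\eo/3}{1-e^{-\lambda P}}\le\eo .
\end{equation*}
Here $C_1>1/4$, so \eqref{HKK estimate} would imply
\begin{equation*}
    \frac{\eo^2}{9}=\limsup_{t\to\infty}d(y(t))^2\le\frac{\eo}{C_1}\Big(1+\frac1{2C_1}\Big)\le12\,\eo ,
\end{equation*}
which contradicts $\eo>108$.

\begin{remark}
The same $f$ shows why Step~2 uses \ref{C} at all times. Resting at $0$ until time $T$ and then leaving at unit speed costs at most $e^{-\lambda T}/\lambda$. So for $\varepsilon>0$ the condition $J(0)\le\tilde u_\lambda(x)+\varepsilon$, under which \cite[Theorem~4.1]{HKK} is stated, does not by itself confine a trajectory forever. Compare \cite[\S3.2]{GK}.
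\end{remark}

\subsection{The bound above the threshold}

In the example, the squared distance is of order $\eo^2$. Nothing worse can happen.

\begin{proposition}
Let $\eo\ge\es$ in Theorem~\ref{thm: main}, with $\lambda_\circ$ and $\tau$ as in its proof. There is a constant $c$, independent of $x$, $\lambda$, $\eo$ and the trajectory, such that
\begin{equation*}
    d(y(t))^2\le c\,\eo^2\quad\text{and}\quad\tilde f(y(t))\le c\,\eo\qquad\text{for all } t\ge\tau .
\end{equation*}
\end{proposition}

\begin{proof}
In this case $\rho$, $\gamma$ and $\bar b$ are chosen independently of $x$, $\lambda$ and $\eo$. By Step~2 and \eqref{lambda}, $\lambda J\le\gamma/2$ at all times. Hence \eqref{J dot} gives $\dot J\le-\gamma/2$ a.e. while $d(y)>\rr$. Let $t\ge\tau$. Since $J\ge0$ and $J(t)<\eo+\bar b$, the trajectory meets $\{d\le\rr\}$ within a time $2(\eo+\bar b)/\gamma$ after $t$. Its speed is at most $M$, so
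\begin{equation*}
    d(y(t))\le\rr+2M(\eo+\bar b)/\gamma .
\end{equation*}
As $\eo\ge\es$, the right side is at most a constant times $\eo$, and so is $\sup\tilde f$.
\end{proof}

\section{Conclusions}\label{sec: conclusions}

Reachability, stability and exponential convergence all follow from the single inequality \eqref{key}. Away from $\Mm$, the objective enters the estimates through two numbers only: the bound $L\,d(x)$ on the cost of one trip to $\Mm$, and the gap $\gamma$. Near $\Mm$, the growth constants $\cc_1$ and $\cc_2$ fix the rate. We have not tried to optimize the threshold $\es$ or the rate $\delta_*$; in particular, the kinetic term was discarded in \eqref{J dot}.

\end{document}
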